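# The Geometry of Solution Paths in Sparse Analysis Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dupuis and Vaiter characterized the solution sets of analysis $\ell^1$ regularization, and left open how these sets move when the dictionary depends on parameters. We extend their characterization from one set to a whole family, for any number of parameters ranging over a compact semialgebraic set. Up to a linear map which is one-to-one on each solution set, a family of bounded sets is the solution path of a problem with polynomial data if and only if it is a piecewise rational family of polytopes which is upper Lipschitz at every point. Every such family is already obtained with a single fixed measurement and a dictionary affine in the parameters. It is also obtained with an affine sensing operator and any fixed dictionary of large enough rank. The main tool is a global half-space representation of these families, which is a converse to Hoffman's error bound.

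## 1. Introduction

We consider the family of regularized inverse problems

$$\min_{x\in\mathbb R^n}\ \frac12\|y(\rho)-\Phi(\rho)x\|_2^2+\lambda(\rho)\|D(\rho)^*x\|_1, \tag{1.1}$$

where $\rho$ ranges over a nonempty compact semialgebraic set $T\subset\mathbb R^k$, for instance a cube. The *data* are the observation $y\in\mathbb R^q$, the sensing operator $\Phi\in\mathbb R^{q\times n}$, the weight $\lambda>0$ and the dictionary $D\in\mathbb R^{n\times p}$. For fixed $\rho$, this is analysis $\ell^1$ regularization [9], also called the generalized Lasso [21]. We write $X(\rho)$ for the solution set and call the family $X$ the *solution path*.

Dupuis and Vaiter [8] determined which sets can occur as one $X(\rho)$. Their stated motivation was the path generated by a moving dictionary, whose study they left open. This leads to our question:

> *Which families of sets are solution paths of (1.1)?*

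It cannot be answered one parameter value at a time. Take $D=\mathrm{Id}_2$ and $T=[-1,1]$. Each singleton $\{(1,\rho)\}$ is a solution set by [8]. However, optimality forces $\Phi^*(y-\Phi x)/\lambda=(1,\operatorname{sign}\rho)$ for $\rho\neq0$, so no continuous choice of $\Phi,y,\lambda$ produces this family.

### 1.1. Previous works

**Solution set of analysis regularization.** The closest work is [8]. Let $B_r=\{x:\|D^*x\|_1\le r\}$ and $\partial B_r=\{x:\|D^*x\|_1=r\}$. By [8, Theorem 3.1], the solution set is a nonempty convex polyhedron, and for any solution $x$,

$$X=\mathcal A\cap B_r\subset\partial B_r,\qquad \mathcal A=x+\operatorname{Ker}\Phi,\quad r=\|D^*x\|_1. \tag{1.2}$$

By [8, Proposition 3.9], it is bounded if and only if

$$\operatorname{Ker}\Phi\cap\operatorname{Ker}D^*=\{0\}. \tag{$H_0$}$$

Conversely, for every affine subspace $\mathcal A$ with $\emptyset\ne\mathcal A\cap B_r\subset\partial B_r$, the set $\mathcal A\cap B_r$ is a solution set [8, Theorem 3.11].

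**Stability.** Continuity, Lipschitz continuity and isolated calmness with respect to $y$ or $(y,\lambda)$ are studied in [2, 10, 15, 17, 23]. Single-valued Lipschitz dependence on $(\Phi,y,\lambda)$ is characterized in [7]. These works give regularity properties of the path, but do not determine which paths occur.

**Parametric programming.** Piecewise rationality is classical for linear programs with a parameter in the matrix [11]; see [5, 14] for recent work. Upper Lipschitz estimates go back to Hoffman [13] and Robinson [18]. Our necessary conditions are applications of these ideas.

**Realization theorems.** Every continuous piecewise affine map is a linear image of the solution of a parametric linear program [12]. Continuous maps are realized by general convex programs in [1], and semialgebraic functions by polynomial bilevel programs in [4]. To our knowledge, no exact description was available for set-valued solution maps of polyhedral problems whose matrices vary.

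### 1.2. Contributions

**Geometry of moving polytopes.** We call a family of polytopes *admissible* if it is piecewise rational and upper Lipschitz at each point. Section 2 shows that:

- Admissible families are exactly those given on all of $T$ by one system $A(\rho)x\le C\,g(\rho)_+$, with $A,g$ polynomial and $C$ constant (Theorem 2.6).
- Admissible families of subspaces are exactly the kernels of admissible matrices (Proposition 2.8).

**Geometry of the solution path.** Section 3 applies this to (1.1).

- Theorem 3.2 characterizes the moving sub-polyhedra $\mathcal A\cap B_r$ which are solution paths for a prescribed dictionary. The converse theorem of [8] is the case where $T$ is a point. Theorem 3.3 treats prescribed measurements.
- Our main result, Theorem 3.4, states that up to isomorphism **the solution paths with bounded values are exactly the admissible families**. All of them occur with one fixed measurement and an affine dictionary. Each also occurs with an affine $\Phi$ and any fixed dictionary of large enough rank.

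### 1.3. Notations

**Vectors and operators.** Inequalities and the positive part $a_+=\max(a,0)$ are understood entrywise, and $\mathbf 1$ is the vector of ones. Unindexed norms are Euclidean or Frobenius norms. The orthogonal projection on $L$ is $\Pi_L$, and $\operatorname{dir}\mathcal A$ is the direction of an affine subspace. We often omit the argument $\rho$.

**Semialgebraic geometry.** A semialgebraic set is a finite union of sets $\{f=0,\ h>0\}$, where $f,h$ are possibly empty vectors of polynomials. We use freely that sets and functions defined from semialgebraic ones by first-order formulas are semialgebraic [3, Section 2.2]. *Pieces* are always semialgebraic and finite in number.

### 1.4. Examples of parametrized dictionaries

Dictionaries affine in $\rho$ include:

- the weighted Lasso and the weighted graph Total Variation, where $\rho$ lists the weights;
- convolutional dictionaries, where $\rho$ lists the filter coefficients;
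- learned dictionaries, where $\rho$ lists all entries of $D$.

## 2. Admissible families of polytopes

This section does not involve (1.1). Section 2.1 defines admissible families and collects three lemmas. Section 2.2 proves the half-space representation on which all our converse results rest. Section 2.3 extends it to families of subspaces.

### 2.1. Preliminary results on semialgebraic families

A map is *rational* on a set if its entries are quotients of polynomials whose denominators do not vanish there.

**Definition 2.1.** A family $P$ of nonempty subsets of $\mathbb R^m$, indexed by a semialgebraic set $S\subset\mathbb R^k$, is

- *piecewise rational* if $S$ is a union of pieces on each of which $P=\operatorname{conv}\{v_1,\dots,v_l\}$ with $v_1,\dots,v_l$ rational;
- *calm* (or upper Lipschitz) at $\bar\rho\in S$ if $\sup_{x\in P(\rho)}\operatorname{dist}(x,P(\bar\rho))=O(\|\rho-\bar\rho\|)$ as $\rho\to\bar\rho$ in $S$;
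- *admissible* if it is piecewise rational and calm at every point of $S$.

These terms apply to functions and matrices, viewed as families of singletons. Unless stated otherwise, $S=T$.

The calmness constant may depend on $\bar\rho$ and need not be locally bounded.

**Remark 2.2.** The following facts are immediate.

1. An admissible family on $T$ has a compact semialgebraic graph.
2. Admissible functions are continuous and include polynomials. They are stable under sums, products, maxima, minima, and division by an admissible function without zeros.
3. If a family $P$ and a matrix $M$ are admissible, so is $MP$.

On small enough pieces, one can pass between vertices and inequalities.

**Lemma 2.3.** *(i) If $A,b$ are piecewise rational on $S$ and $\{x:Ax\le b\}$ is always nonempty and bounded, then this family is piecewise rational.*

*(ii) If $P$ is piecewise rational on $S$, then $S$ is a union of pieces on each of which $P=\{x:Ax\le b\}$ with $A,b$ polynomial.*

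*Proof.* (i) Split $S$ so that $A,b$ are rational, and so that the list of invertible square subsystems with a feasible solution is constant. The vertices are these solutions, and they are rational by Cramer's rule.

(ii) Write $x=\sum\mu_iv_i$, $\mu\ge0$, $\sum\mu_i=1$ as inequalities, and multiply by the squares of the denominators. Eliminate the $\mu_i$ by the Fourier–Motzkin method. Before each step, split the pieces so that the coefficients of the eliminated variable have constant signs. The coefficients then remain polynomial. ∎

We need pieces whose equations vanish only to first order. Call $\Sigma=\{f=0,\ h>0\}\subset\mathbb R^k$ a *cell* if, near each point of $\Sigma$,

$$\operatorname{dist}(\rho,\Sigma)=O(\|f(\rho)\|_1). \tag{2.1}$$

**Lemma 2.4.** *Every semialgebraic set is a finite union of cells.*

*Proof.* Adding strict inequalities preserves (2.1), so it suffices to treat a nonempty algebraic set $V$. Let $f$ generate the ideal of polynomials vanishing on $V$. Let $c$ be the largest rank of its Jacobian on $V$, and $V'\subset V$ the set where this rank is attained. Then $V'=\{f=0,\ h>0\}$, where $h$ is the sum of the squared minors of order $c$.

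By a theorem of Whitney [16, Theorem 2.3], $V'$ is a smooth manifold of dimension $k-c$. Near a point of $V'$, select $c$ entries of $f$ with independent gradients. Their zero set is a manifold of dimension $k-c$ containing $V'$, so the two coincide locally. Completing these entries into local coordinates gives (2.1). Thus $V'$ is a cell.

Repeat with the strictly smaller algebraic set $V\setminus V'$. The process stops by Hilbert's basis theorem. ∎

The last lemma is an inequality of Łojasiewicz type.

**Lemma 2.5.** *Let $w$ be a polynomial, and let $\theta\ge0$ be semialgebraic and locally bounded on $U=\{\rho\in T:w(\rho)\ne0\}$. Then $w^{2\nu}\theta$ is bounded on $U$ for some integer $\nu\ge1$.*

*Proof.* Let $\omega(t)$ be the supremum of $\theta$ on the compact set $T\cap\{|w|\ge1/t\}$, or $0$ if this set is empty. The function $\omega$ is finite and semialgebraic. Hence $\omega(t)\le t^{2\nu}$ for some $\nu\geq1$ and all $t$ from some $t_0$ on [3, Proposition 2.6.1]. Thus $\theta\le\max(t_0,1/|w|)^{2\nu}$, and we conclude since $w$ is bounded on $T$. ∎

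### 2.2. Half-space representation of admissible families

The systems in Lemma 2.3(ii) are unrelated from one piece to the next. Calmness is exactly the condition under which they can be merged.

**Theorem 2.6.** *For a family $P$ of nonempty bounded subsets of $\mathbb R^m$, the following are equivalent:*

*(i) $P$ is admissible;*

*(ii) $P=\{x:Ax\le Cg_+\}$ on $T$, for a polynomial matrix $A$, a polynomial vector $g$ and a constant matrix $C$;*

*(iii) $P=\{x:Ax\le b\}$ on $T$, with $A$ and $b$ admissible.*

*Proof.* (ii)⇒(iii) follows from Remark 2.2.

(iii)⇒(i). Lemma 2.3(i) gives piecewise rationality. Suppose that $x_j\in P(\rho_j)$ and $\|x_j\|\to\infty$. Along a subsequence, $\rho_j\to\bar\rho$ and $x_j/\|x_j\|\to d$, with $A(\bar\rho)d\le0$. This contradicts the boundedness of $P(\bar\rho)$, so the graph of $P$ is bounded.

For each $\bar\rho$, Hoffman's bound [13] gives a constant $H$ such that

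$$\operatorname{dist}(x,P(\bar\rho))\le H\|(A(\bar\rho)x-b(\bar\rho))_+\|\quad\text{for all }x.$$

The right side is $O(\|\rho-\bar\rho\|)$ uniformly in $x\in P(\rho)$, because $A$ and $b$ are calm.

(i)⇒(ii). Let $\kappa(\bar\rho)$ be the least $\kappa\ge0$ such that

$$\operatorname{dist}(x,P(\bar\rho))\le\kappa\|\rho-\bar\rho\|\quad\text{for all }\rho\in T,\ x\in P(\rho).$$

It is finite, since $P$ is calm and has a bounded graph. The function $\kappa$ is semialgebraic, hence piecewise continuous by cylindrical decomposition [3, Section 2.3]. By Lemmas 2.3(ii) and 2.4, $T$ is therefore a finite union of cells $\Sigma$ such that $\kappa|_\Sigma$ is continuous and $P=\{x:A_\Sigma x\le b_\Sigma\}$ on $\Sigma$, with $A_\Sigma,b_\Sigma$ polynomial.

Fix one such cell $\Sigma=\{f=0,\ h>0\}$. Define on $T$

$$w=\prod_jh_j,\qquad e=\|f\|_1+\|(-h)_+\|_1,\qquad \delta=\max_{x\in P}\|(A_\Sigma x-b_\Sigma)_+\|_\infty .$$

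The function $\delta$ is bounded and semialgebraic, and it vanishes on $\Sigma$. In $U=T\cap\{w\ne0\}$, the zero set of $e$ is exactly $\Sigma$. Set $\theta=\delta/e$ on $U\setminus\Sigma$ and $\theta=0$ on $\Sigma$.

We claim that $\theta$ is locally bounded on $U$. This is clear where $e>0$. Let $\bar\rho\in\Sigma$, and let $\rho\in U\setminus\Sigma$ tend to $\bar\rho$. By (2.1), there is $\rho'\in\Sigma$ with $\|\rho-\rho'\|=O(e(\rho))$. Then $\rho'\to\bar\rho$ within $\Sigma$, so $\kappa(\rho')$ stays bounded. Every $x\in P(\rho)$ is thus within $O(e(\rho))$ of some $x'\in P(\rho')$. The map $(\rho,x)\mapsto A_\Sigma(\rho)x-b_\Sigma(\rho)$ is Lipschitz on bounded sets and nonpositive at $(\rho',x')$. Hence $\delta(\rho)=O(e(\rho))$, which proves the claim.

Lemma 2.5 now gives $\nu\geq1$ and $K\ge0$ with $w^{2\nu}\delta\le Ke$ on $U$. This inequality is trivial on $T\setminus U$. Consequently,

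$$w^{2\nu}A_\Sigma x\le w^{2\nu}b_\Sigma+Ke\,\mathbf 1 \tag{2.2}$$

holds for all $\rho\in T$ and $x\in P(\rho)$. For $\rho\in\Sigma$ we have $w\ne0$ and $e=0$, so (2.2) defines exactly $P(\rho)$. The systems (2.2) of all cells, taken together, therefore define $P$ on $T$. Their right sides have the form $Cg_+$, since $a=a_+-(-a)_+$ and $|a|=a_++(-a)_+$. ∎

### 2.3. Consequence results on families of subspaces

We first deduce an extension property.

**Lemma 2.7.** *Let $T'\subset T$ be closed and semialgebraic. Then $T'$ is the zero set of an admissible function $e\ge0$ on $T$. Moreover, every admissible function $f$ on $T'$ has an admissible extension to $T$.*

*Proof.* We may assume $T'\ne\emptyset$. By the finiteness theorem [3, Theorem 2.7.2], $T'$ is a finite union of sets $\{g^i\ge0\}$, where the $g^i$ are polynomial vectors. Take $e=\min_i\|(-g^i)_+\|_1$.

By Theorem 2.6(ii) applied on $T'$, we have $\{f\}=\{x\in\mathbb R:a_ix\le b_i\ \forall i\}$, where $a_i,b_i$ are defined and admissible on all of $T$. Put

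$$\psi(\rho,x)=ex+\sum_ia_i(a_ix-b_i)_+ .$$

This function is continuous, nondecreasing and piecewise affine in $x$. Outside $T'$, its slope is at least $e>0$. On $T'$, it is the derivative of the convex function $\frac12\sum(a_ix-b_i)_+^2$, whose only minimizer is $f$. So $\psi(\rho,\cdot)$ has a unique zero $\tilde f(\rho)$, and $\tilde f$ is a semialgebraic extension of $f$.

The slope just to the right of the zero is positive. Hence, at each $\rho$, we have $\tilde f=\sum_Ia_ib_i/(e+\sum_Ia_i^2)$ for some index set $I$ with nonzero denominator. So $\tilde f$ is piecewise rational.

Fix $\bar\rho$ and let $\bar x=\tilde f(\bar\rho)$. There are $\gamma,K>0$ such that, for $|x-\bar x|\le1$ and $\rho$ near $\bar\rho$,

$$|\psi(\bar\rho,x)|\ge\gamma|x-\bar x|,\qquad|\psi(\rho,x)-\psi(\bar\rho,x)|\le K\|\rho-\bar\rho\|.$$

Thus $\psi(\rho,\cdot)$ vanishes between the points $\bar x\pm K\|\rho-\bar\rho\|/\gamma$, and $\tilde f$ is calm. ∎

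We call a family $L$ of linear subspaces *admissible* if $\Pi_L$ is piecewise rational and, at every $\bar\rho$,

$$\|\Pi_{L(\bar\rho)^\perp}\Pi_{L(\rho)}\|=O(\|\rho-\bar\rho\|). \tag{2.3}$$

The next proof extends and projects one stratum at a time, as in Verdier's construction of rugose vector fields [22].

**Proposition 2.8.** *A family $L$ of linear subspaces of $\mathbb R^m$ is admissible if and only if $L=\operatorname{Ker}M$ for an admissible matrix $M$. In that case, if $\dim L$ is constant, then $\Pi_L$ is admissible.*

*Proof.* Put $Q=\Pi_{L^\perp}$, and suppose first that $L=\operatorname{Ker}M$. Where the rows $M_I$ form a basis of the row space, $Q=M_I^*(M_IM_I^*)^{-1}M_I$. So $Q$ is piecewise rational. With $M^+$ the pseudo-inverse, (2.3) follows from

$$Q(\bar\rho)\Pi_{L(\rho)}=M(\bar\rho)^+\big(M(\bar\rho)-M(\rho)\big)\Pi_{L(\rho)}.$$

Now let $L$ be admissible. Orthogonal projections of equal rank satisfy $\|Q-Q'\|^2=2\|Q(\mathrm{Id}-Q')\|^2$, as one sees by taking traces. So $Q$ is calm on every set where its rank is constant, which proves the last assertion.

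By (2.3), $L(\rho)\cap L(\bar\rho)^\perp=\{0\}$ near $\bar\rho$, so $\dim L(\rho)\le\dim L(\bar\rho)$ there. The semialgebraic sets $T_j=\{\operatorname{rank}Q\le j\}$ are therefore closed.

We construct admissible matrices $M_j$ on $T$ whose kernel is $L$ on $T_j$, starting from $M_0=0$. Given $M_j$, take $e$ with zero set $T_j$ from Lemma 2.7, and set

$$W=\begin{pmatrix}M_j\\ e\,\mathrm{Id}\end{pmatrix}.$$

On $T_j$ we have $WQ=W$, and elsewhere $W$ is injective. In both cases $\operatorname{Ker}(WQ)=L$.

The restriction of $WQ$ to $T_{j+1}$ is calm at the points of the relatively open set $T_{j+1}\setminus T_j$, where the rank of $Q$ is constant. It is also calm at $\bar\rho\in T_j$, by (2.3) and the identity

$$W(\rho)Q(\rho)-W(\bar\rho)=\big(W(\rho)-W(\bar\rho)\big)Q(\rho)-W(\bar\rho)Q(\bar\rho)\Pi_{L(\rho)}.$$

Lemma 2.7 extends this restriction entrywise to a matrix $M_{j+1}$ on $T$. Finally, take $M=M_m$. ∎

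A family $\mathcal A$ of nonempty affine subspaces is called *admissible* if $\operatorname{span}(\mathcal A\times\{1\})$ is. By Proposition 2.8, this holds if and only if $\mathcal A=\{x:Mx=c\}$ with $M,c$ admissible.

## 3. The solution path of sparse analysis regularization

We return to (1.1). Section 3.1 shows that solution paths are admissible. Section 3.2 gives two converses in the original space $\mathbb R^n$, with part of the data prescribed. Section 3.3 shows that affine data suffice up to isomorphism, and Section 3.4 illustrates this.

We use throughout the optimality condition: $x\in X$ if and only if some $u$ satisfies

$$\Phi^*(y-\Phi x)=\lambda Du,\qquad\|u\|_\infty\le1,\qquad\langle u,D^*x\rangle=\|D^*x\|_1. \tag{3.1}$$

By (1.2), $z=\Phi x$ and $r=\|D^*x\|_1$ do not depend on the solution $x$. We put $\eta=\Phi^*(y-z)/\lambda$. Then (3.1) gives

$$\eta\in D[-1,1]^p,\qquad r=\langle\eta,x\rangle=\langle y-z,z\rangle/\lambda. \tag{3.2}$$

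### 3.1. The solution path as an admissible family

**Theorem 3.1.** *If the data are admissible and $(H_0)$ holds on $T$, then $X$, $z$, $\eta$ and $r$ are admissible.*

*Proof.* For $s\in\{-1,0,1\}^p$, let $Q_s$ be the set of pairs $(x,u)$ satisfying the first two conditions of (3.1), together with

$$u_i=s_i\ \text{ and }\ s_i(D^*x)_i\ge0\quad\text{if }s_i\ne0,\qquad(D^*x)_i=0\quad\text{if }s_i=0.$$

The union of the $Q_s$ is the set defined by (3.1), so each $Q_s$ is bounded. By Lemma 2.3(i), $Q_s$ is piecewise rational on the semialgebraic set where it is nonempty. Since $X$ is convex, it is the convex hull of the projections of the $Q_s$. So $X$ is piecewise rational.

Comparing a solution $x$ with $0$ bounds $\Phi x$ and $D^*x$ uniformly on $T$. By $(H_0)$ and the compactness of $T$, the graph of $X$ is bounded.

For calmness, we move the perturbation of the matrices into the constant terms, a standard device (see [6, Chapter 7]). Denote the data at $\bar\rho$ with bars, and let

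$$\Gamma(a,c)=\big\{x:\ \exists u\in\partial\|\cdot\|_1(\bar D^*x+c),\ \ \bar\Phi^*(\bar y-\bar\Phi x)-\bar\lambda\bar Du=a\big\}.$$

The graph of $\Gamma$ is a finite union of convex polyhedra, and $\Gamma(0,0)=X(\bar\rho)$. Such multifunctions are upper Lipschitz [18, Proposition 1]. That is, there is $\kappa$ with $\operatorname{dist}(x,X(\bar\rho))\le\kappa\|(a,c)\|$ for all small $(a,c)$ and all $x\in\Gamma(a,c)$.

If $(x,u)$ satisfies (3.1) at $\rho$, then $x\in\Gamma(a,c)$ with

$$c=(D-\bar D)^*x,\qquad a=\bar\Phi^*(\bar y-\bar\Phi x)-\Phi^*(y-\Phi x)+(\lambda D-\bar\lambda\bar D)u.$$

Both are $O(\|\rho-\bar\rho\|)$, since $x$ and $u$ are bounded. So $X$ is calm. Remark 2.2 and (3.2) give the statement for $z,\eta,r$. ∎

### 3.2. Moving sub-polyhedra of the ball as solution paths

We first prescribe the dictionary, as in [8]. The ball $B_r$ now moves with both $D$ and $r$.

**Theorem 3.2.** *Let $D$ be admissible. Let $r\ge0$ be a function and $\mathcal A$ a family of affine subspaces with $\emptyset\ne\mathcal A\cap B_r\subset\partial B_r$ on $T$. Assume that $\operatorname{dir}\mathcal A\cap\operatorname{Ker}D^*$ has constant dimension. There exist admissible $\Phi,y,\lambda$ with $X=\mathcal A\cap B_r$ and $\operatorname{Ker}\Phi=\operatorname{dir}\mathcal A$ if and only if*

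*(a) $\mathcal A$ and $r$ are admissible, and*

*(b) there is an admissible $\eta$ with $\eta\in D[-1,1]^p$ and $\langle\eta,\cdot\rangle=r$ on $\mathcal A$.*

*Proof.* Suppose that such data exist, and let $L=\operatorname{Ker}\Phi\cap\operatorname{Ker}D^*$. By Proposition 2.8, $\Pi_L$ is admissible. Append the rows of $\Pi_L$ to $\Phi$, and zeros to $y$. The new problem satisfies $(H_0)$, and its solution path is $X\cap L^\perp$. By Theorem 3.1, the single-valued family $z=\Phi(X\cap L^\perp)$ is admissible. Since $\mathcal A=\{x:\Phi x=z\}$, conditions (a) and (b) follow from Proposition 2.8 and (3.2).

Conversely, Proposition 2.8 gives $\mathcal A=\{x:Mx=c\}$ with $M,c$ admissible. Following [8, Proposition 3.12], take

$$\Phi=\begin{pmatrix}\eta^*\\ M\end{pmatrix},\qquad y=\begin{pmatrix}r+1\\ c\end{pmatrix},\qquad\lambda=1 .$$

Since $\eta\perp\operatorname{dir}\mathcal A$, we have $\operatorname{Ker}\Phi=\operatorname{dir}\mathcal A$. Any $x\in\mathcal A\cap B_r$ satisfies $\Phi^*(y-\Phi x)=\eta$ and $\langle\eta,x\rangle=r=\|D^*x\|_1$. So (3.1) holds, and (1.2) concludes. ∎

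The dimension assumption holds whenever all the sets $\mathcal A\cap B_r$ are bounded. If $T$ is a point, this assumption and (a) are vacuous. Condition (b) is then automatic, being the optimality condition for minimizing $\|D^*x\|_1$ on $\mathcal A$. We thus recover [8, Theorem 3.11]. The example of the introduction shows that (b) cannot be dropped in general.

If the measurements are prescribed and the dictionary is free, no condition like (b) is needed.

**Theorem 3.3.** *Let $\Phi,y,\lambda$ be admissible, and let $P$ be a family of nonempty bounded subsets of $\mathbb R^n$. There is an admissible $D$ with $X=P$ and $r>0$ on $T$ if and only if $P$ is admissible and, for every $\rho$, the set $\Phi P$ is a single point $z$ with $\langle y-z,z\rangle>0$.*

*Proof.* Necessity follows from Theorem 3.1, (1.2) and (3.2).

Conversely, $\eta=\Phi^*(y-z)/\lambda$ and $r=\langle y-z,z\rangle/\lambda>0$ are admissible. Write $P=\{x:\langle a_i,x\rangle\le b_i,\ 1\le i\le l\}$ by Theorem 2.6. For a constant $\varepsilon>0$, let $D$ have the columns

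$$d_i=\varepsilon\Big(\frac{b_i}{r}\eta-a_i\Big)\quad(1\le i\le l),\qquad d_0=\eta-\sum_{i=1}^ld_i .$$

If $\Phi x=z$, then $\langle\eta,x\rangle=r$ and $\langle d_i,x\rangle=\varepsilon(b_i-\langle a_i,x\rangle)$ for $i\ge1$. Since $\min_Tr>0$, we can choose $\varepsilon$ so that $\langle d_0,x\rangle\ge0$ on the compact graph of $P$. Then $P=\{x:\Phi x=z,\ D^*x\ge0\}$.

Up to a term independent of $x$, the objective equals

$$\tfrac12\|\Phi x-z\|^2+\lambda\big(\|D^*x\|_1-\langle\eta,x\rangle\big).$$

As $\eta=D\mathbf 1$, both terms are nonnegative, and they vanish together exactly on $P$. ∎

### 3.3. Arbitrary admissible families as solution paths

The position of a solution set is constrained. For instance, by (1.2), a bounded solution set containing $0$ is $\{0\}$. To describe the geometry of the path independently of its position, we say that $X$ *realizes* $P$ if one linear map $\pi$, independent of $\rho$, maps $X(\rho)$ bijectively onto $P(\rho)$ for every $\rho$. The two sets are then affinely isomorphic, so they have the same dimension and face lattice.

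**Theorem 3.4.** *For a family $P$ of nonempty bounded subsets of $\mathbb R^m$, the following are equivalent:*

*(i) $P$ is realized by a problem (1.1) with admissible data (for instance, polynomial data);*

*(ii) $P$ is admissible;*

*(iii) $P$ is realized with $q=1$, with $\Phi,y,\lambda$ constant, and with $D$ affine in $\rho$;*

*(iv) there is $N$ such that, for every constant dictionary $D$ of rank at least $N$, the family $P$ is realized with this $D$, with $y,\lambda$ constant, and with $\Phi$ affine in $\rho$.*

Both constructions reduce the degree in $\rho$ by the usual device of one unknown per monomial. Let $\alpha\in\mathbb N^k$ range over the multi-indices of degree at most $d$, where $d$ bounds the degrees of all polynomials involved. For $\alpha\ne0$, choose an index $i(\alpha)$ with $\alpha_{i(\alpha)}>0$, and let $\alpha^-$ be $\alpha$ with this entry lowered by one. For an array $v=(v_\alpha)$ of scalars or vectors, and a polynomial matrix $M=\sum M_\alpha\rho^\alpha$, put

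$$E_\rho v=(v_\alpha-\rho_{i(\alpha)}v_{\alpha^-})_{\alpha\ne0},\qquad M[v]=\sum_\alpha M_\alpha v_\alpha .$$

The operator $E_\rho$ is affine in $\rho$, and $M[v]$ does not depend on $\rho$. We have $E_\rho v=0$ if and only if $v_\alpha=\rho^\alpha v_0$ for all $\alpha$. The map $v\mapsto(v_0,E_\rho v)$ is triangular with unit diagonal, so its inverse is bounded on $T$. Hence there is a constant $K_M$ with

$$\|M[v]-M(\rho)v_0\|_1\le K_M\|E_\rho v\|_1\qquad(\rho\in T). \tag{3.3}$$

*Proof of Theorem 3.4.* Each of (iii) and (iv) implies (i).

**(i)⇒(ii).** The set $X(\rho)$ is invariant under translation by $\operatorname{Ker}\Phi\cap\operatorname{Ker}D^*$. The map $\pi$ vanishes on this subspace because $P(\rho)$ is bounded. Injectivity on $X(\rho)$ then gives $(H_0)$. Apply Theorem 3.1 and Remark 2.2.

For the other two implications, write $P=\{v:Av\le Cg_+\}$ by Theorem 2.6, with $g=(g_1,\dots,g_l)$.

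**(ii)⇒(iii).** *Step 1: rescaling.* The regularizer will shrink the solutions by a factor depending on $\rho$, which we compensate in advance. Let $G=\|g_+\|_1$ and $G_J=\sum_{j\in J}g_j$ for $J\subset\{1,\dots,l\}$, so that $G=\max_JG_J$. Fix $c>\max_TG$ and put $\tau=c-G>0$. Let $K$ bound $\|Av\|_\infty$ on the graph of $P/\tau$. Then

$$P/\tau=\{v:\ (c-G_J)Av\le Cg_++K(G-G_J)\mathbf 1\ \text{ for all }J\}.$$

Indeed, $(c-G_J)Av=\tau Av+(G-G_J)Av$ gives one inclusion, and a set $J$ with $G_J=G$ gives the other. Thus

$$P/\tau=\{v:A'v\le b'+C'g_+\}$$

with $A',b'$ polynomial, $C'$ constant, and the *same* $g$.

*Step 2: a polyhedral penalty.* The unknown is $x=(t,v,s)$, with $t_\alpha\in\mathbb R$, $v_\alpha\in\mathbb R^m$ and $s\in\mathbb R^l$. Define

$$\begin{aligned}\Psi_\rho(x)={}&\sum_j\Big(s_j+2(-s_j)_++2(g_j[t]-s_j)_+\Big)\\&+(K_g+1)\|E_\rho t\|_1+\|E_\rho v\|_1+\big\|(A'[v]-b'[t]-C's)_+\big\|_1 .\end{aligned}$$

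The $j$th summand is at least $(g_j[t])_+$, with equality exactly when $s_j=(g_j[t])_+$. By (3.3),

$$\|(g[t])_+\|_1\ge\|(t_0g)_+\|_1-K_g\|E_\rho t\|_1\ge t_0G-K_g\|E_\rho t\|_1 .$$

Hence $\Psi_\rho(x)\ge t_0G$ for all $x$. For $t_0>0$, equality holds if and only if

$$E_\rho t=0,\qquad E_\rho v=0,\qquad s=t_0g_+,\qquad v_0\in t_0P/\tau .$$

The function $\frac12(c-t_0)^2+t_0G$ has the unique minimizer $t_0=\tau$. So the minimizers of $\frac12(c-t_0)^2+\Psi_\rho(x)$ form the set

$$Y(\rho)=\{x:\ t_\alpha=\tau\rho^\alpha,\ \ s=\tau g_+,\ \ v_\alpha=\rho^\alpha v_0,\ \ v_0\in P(\rho)\}.$$

The linear map $x\mapsto v_0$ sends $Y(\rho)$ bijectively onto $P(\rho)$.

*Step 3: the dictionary.* Since $a_+=(a+|a|)/2$, we have $\Psi_\rho(x)=\ell(x)+\|D_1(\rho)^*x\|_1$, where $\ell$ is a fixed linear form and $D_1$ is affine. The graph of $Y$ is bounded and $\min_T\tau>0$. So there is a constant $\mu$ with $\mu t_0+\ell(x)\ge0$ on this graph.

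Obtain $D$ by appending to $D_1$ the column representing the form $\mu t_0+\ell(x)$. Then $\|D^*x\|_1\ge\mu t_0+\Psi_\rho(x)$, with equality on $Y(\rho)$. Take $\Phi x=t_0$, $y=c+\mu$ and $\lambda=1$. The objective of (1.1) is at least

$$\tfrac12(c-t_0)^2+\Psi_\rho(x)+\mu c+\tfrac12\mu^2,$$

with equality on $Y(\rho)$. Therefore $X=Y$.

**(ii)⇒(iv).** *Step 1: a least squares problem.* For each $j$, take a separate scalar array $t^j$ and put

$$F_j(t^j,s_j)=(t^j_0-1)^2+\|E_\rho t^j\|^2+(s_j-g_j[t^j])^2 .$$

This quadratic function is strictly convex, and it vanishes at a point where $s_j=g_j(\rho)$. Minimizing in $t^j$ therefore leaves a positive multiple of $(s_j-g_j(\rho))^2$. So under the constraint $s_j\ge0$, the minimizer of $F_j$ is unique and has $s_j=g_j(\rho)_+$. It is bounded uniformly on $T$, since it satisfies $F_j\le F_j(0)=1$.

Now minimize

$$F=\sum_jF_j+\|E_\rho v\|^2+\|A[v]+\sigma-Cs\|^2\qquad\text{subject to }s\ge0,\ \sigma\ge0 .$$

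As $P(\rho)\ne\emptyset$, the last two terms can vanish while every $F_j$ is minimal. The minimizers thus consist of the above $t^j$ and $s$, together with $v_\alpha=\rho^\alpha v_0$ and $\sigma=Cg_+-Av_0$ for $v_0\in P(\rho)$. They are uniformly bounded.

*Step 2: passing to an orthant.* Let $N$ be the number of scalar unknowns of $F$ plus two, and let $D$ have rank $N'\ge N$. We make three changes.

1. Add an unknown $\theta$ and the term $(\theta-\mu)^2$. Change variables linearly, replacing each entry of $t^j$ and $v$ by its sum with $\theta$. For a large constant $\mu$, all unknowns are nonnegative at all minimizers, so we may constrain them to be nonnegative.
2. Add $N'-N$ nonnegative unknowns, and add their squares to the objective.
3. Add one last nonnegative unknown and the term $(r-\sum\xi_i)^2$, where $\xi\in\mathbb R^{N'}$ lists all unknowns. For a large constant $r$, this term only determines the last unknown.

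Half of the resulting objective reads

$$H_\rho(\xi)=\tfrac12\|w-W(\rho)\xi\|^2+\tfrac12\Big(r-\sum\xi_i\Big)^2,$$

with $w$ constant and $W$ affine. Its set $Y(\rho)$ of minimizers on $\{\xi\ge0\}$ is uniformly bounded. The vector $v_0$ is a fixed linear function of $\xi$, which maps $Y(\rho)$ bijectively onto $P(\rho)$.

For $\bar\xi\in Y(\rho)$, the gradient $\beta=\nabla H_\rho(\bar\xi)$ satisfies $\beta\ge0$ and $\langle\beta,\bar\xi\rangle=0$. Also $\|\beta\|_\infty\le K$ for a constant $K$. By convexity, for all $\xi\in\mathbb R^{N'}$,

$$H_\rho(\xi)\ge H_\rho(\bar\xi)+\langle\beta,\xi\rangle\ge H_\rho(\bar\xi)-K\|(-\xi)_+\|_1. \tag{3.4}$$

*Step 3: a simplicial cone for $D$.* By a theorem of Shannon [20], finitely many linear hyperplanes with intersection $\{0\}$ always have a chamber whose closure is a simplicial cone. Apply this in $\operatorname{Im}D$ to the hyperplanes orthogonal to the nonzero columns $d_j$. Let $e_1,\dots,e_{N'}$ generate such a cone, with $\|D^*e_i\|_1=1$. Let $\bar s$ be the sign of $D^*x$ in the chamber.

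Write $x=\sum\xi_ie_i+\zeta$ with $\zeta\in\operatorname{Ker}D^*$. Then $\langle\bar s,D^*x\rangle=\sum\xi_i$, so

$$\Delta(\xi):=\|D^*x\|_1-\sum\xi_i=2\sum_j\big(-\bar s_j\langle d_j,x\rangle\big)_+ .$$

This vanishes for $\xi\ge0$. Each facet of the cone lies in one of the hyperplanes, so each $\xi_i$ is a positive multiple of some $\bar s_j\langle d_j,x\rangle$. Hence $\Delta(\xi)\ge\gamma\|(-\xi)_+\|_1$ for some $\gamma>0$.

Take $\lambda>K/\gamma$, $\Phi x=(W\xi,\sum\xi_i,\zeta)$ and $y=(w,r+\lambda,0)$. Up to a constant, the objective of (1.1) is

$$H_\rho(\xi)+\tfrac12\|\zeta\|^2+\lambda\Delta(\xi).$$

By (3.4), its minimizers are exactly the points with $\zeta=0$ and $\xi\in Y(\rho)$. ∎

In particular, (iv) applies to the Lasso in large enough dimension, and to Total Variation on any connected graph with enough vertices.

### 3.4. Illustration with one and two parameters

With one parameter, calmness reduces to a topological condition.

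**Corollary 3.5.** *If $T$ is a compact interval, the conditions of Theorem 3.4 hold if and only if $P$ is piecewise rational and has a compact graph.*

*Proof.* Necessity is Remark 2.2. Conversely, just on either side of $\bar\rho$, we have $P=\operatorname{conv}\{v_i\}$ with bounded rational functions $v_i$ of one variable. They extend smoothly to $\bar\rho$, and their limits lie in $P(\bar\rho)$ since the graph is closed. Calmness follows by convexity of $P(\bar\rho)$. ∎

For example, let $P_-,P_+\subset P_0$ be arbitrary nonempty polytopes. There is an affine path of dictionaries which realizes $P_-$ on $[-1,0)$, then $P_0$ at $0$, then $P_+$ on $(0,1]$. In the introductory example of [8], the one-sided limits are faces of the solution set. In general they can be any polytopes contained in it.

Now take $\rho=(a,b)\in[-1,1]^2$ and an integer $\nu\geq2$. Consider the following functions, extended by $0$ at the origin:

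$$f=\frac{a^2b^3}{a^6+b^4},\qquad f_\nu=\frac{ab^{\nu+1}}{a^2+b^{2\nu}} .$$

The function $f$ is piecewise rational, and it is continuous because $|f|\le(a^6+b^4)^{1/12}$. But $f(t^2,t^3)=t/2$, so it is not calm and cannot be realized with admissible data. Corollary 3.5 therefore fails for two parameters.

The function $f_\nu$ is admissible, since $|f_\nu|\le|b|/2$. It satisfies $f_\nu(b^\nu,b)-f_\nu(0,b)=b/2$. Theorem 3.4 thus gives an affine family of dictionaries whose solution is unique for every $\rho$, yet is not Hölder continuous near $0$ with any exponent above $1/\nu$. Failure of Lipschitz continuity is a known phenomenon in parametric quadratic programming [19]. Here no universal Hölder exponent exists, even with one fixed measurement.

## 4. Conclusion

We have extended the description of solution sets in [8] to solution paths. Up to isomorphism, piecewise rationality and pointwise calmness are the only constraints on a path with bounded values and polynomial data. This remains true if only the dictionary moves, and moves affinely. Any stronger stability statement with respect to the dictionary must therefore use additional structure.

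Two questions remain. We have not estimated the dimensions needed in Theorem 3.4, and our constructions may be far from minimal. We also do not describe paths with unbounded values along which the dimension of $\operatorname{Ker}\Phi\cap\operatorname{Ker}D^*$ jumps.
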